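\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\ba}{\bm{a}}
\newcommand{\be}{\bm{e}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\Ws}{\bm{W}^{\star}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Fr}{\mathrm{F}}

\title{A Short Proof of Local Strong Convexity for\\
One-Hidden-Layer Neural Networks under Cross Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider binary labels generated from Gaussian inputs by a one-hidden-layer sigmoid network, either fully connected (FCN) or convolutional with disjoint patches (CNN). Fu, Chi and Liang proved that the empirical cross entropy is strongly convex and smooth throughout a ball around the true weights. We give a short, self-contained proof of their theorem. Once the label is absorbed into the sign of the input, a parity identity bounds the expected Hessian directly at every point of the ball, and a Gaussian comparison bounds the sampling error without a covering of the ball. The CNN is handled by restricting the FCN to a subspace. The proof also removes a factor $\log^2 d$ from the sample size, where $d$ is the input dimension, makes the failure probability exponentially small, and enlarges the ball for the CNN.
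\end{abstract}

\section{Introduction}

A basic question about neural networks is whether gradient descent can recover the weights of a network from the data that it generates. The training objective is nonconvex, so a common approach is to show that it is strongly convex near the true weights. The iterates depend on the data, and hence this property should hold at all points of a neighborhood at once. Otherwise the analysis needs new samples at each step.

Fu, Chi and Liang \cite[Theorem 1]{fcl} obtained such a uniform guarantee for classification with the cross-entropy loss. Their proof computes the Hessian and its derivatives block by block for each of two architectures. It uses nine lemmas, together with two more imported from Zhong et al.\ \cite{zhong}. This paper proves the theorem, in a slightly stronger form, from three short lemmas and standard tools of probability.

\subsection{Problem Formulation}

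Let $\phi(t)=1/(1+e^{-t})$. An FCN with weights $\bW=[\bw_1,\ldots,\bw_K]\in\R^{d\times K}$ computes
\[
H(\bW,\bx)=\frac1K\sum_{k=1}^K\phi(\bw_k^\top\bx).
\]
A non-overlapping CNN has $d=mK$ and applies one filter $\bw\in\R^m$ to the consecutive blocks $\bx^{(1)},\ldots,\bx^{(K)}\in\R^m$ of $\bx$. It is the FCN with the block diagonal weight matrix $\bW=\bI_K\otimes\bw$.

We observe $n$ independent copies $(\bx_i,y_i)$ of a pair $(\bx,y)$, where $\bx\sim\mathcal N(\bm 0,\bI_d)$, $y\in\{0,1\}$ and $\mathbb P(y=1\,|\,\bx)=H(\Ws,\bx)$. The empirical risk is
\[
f_n(\bW)=-\frac1n\sum_{i=1}^n\Big[y_i\log H(\bW,\bx_i)+(1-y_i)\log\big(1-H(\bW,\bx_i)\big)\Big].
\]
For the CNN, $\Ws=\bI_K\otimes\bw^\star$, and we write $f_n(\bw)$ for $f_n(\bI_K\otimes\bw)$.

\subsection{Our Contributions}

As in \cite{fcl}, we split the empirical Hessian into its mean and a deviation. The simplifications are as follows.
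\begin{itemize}
\item \emph{No smoothness lemma for the population Hessian.} In the variable $\bz=(2y-1)\bx$ the loss is $-\log H(\bW,\bz)$. Its second derivative along a line is a square minus one other term, and the mean of that term nearly vanishes because $\phi''$ is odd. This replaces the blockwise third-order expansion in \cite{fcl}.
\item \emph{No covering of the parameter ball.} For a fixed test direction, Gaussian comparison bounds the supremum over $\bW$ by that of a linear function, which is explicit. The only net left is the usual one for a spectral norm. There is no mesh size to tune, and no logarithm is lost.
\item \emph{One argument for both networks.} The architectures are treated separately only in one Gaussian integral at the true weights. We bound this integral from scratch, so no lemma of \cite{fcl} or \cite{zhong} is assumed.
\end{itemize}

\subsection{Related Work}

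Zhong et al.\ \cite{zhong} proved pointwise Hessian bounds for regression with the squared loss. Mei, Bai and Montanari \cite{mei} developed the covering argument for empirical Hessians that is adapted in \cite{fcl}. Li, Zhang and Wang \cite{lzw} extended the recovery guarantee of \cite{fcl} to Gaussian mixture inputs, again with order $d\log^2d$ samples. For $K=1$ the model is logistic regression, which is convex and has a sharper theory \cite{ob,clm}. For general $K$ we know of no earlier proof of the theorem simpler than the original.

Several of our ingredients are borrowed. The change of variables in Lemma~\ref{lem:truth} is due to \cite[Lemma D.6]{zhong}, and the orthogonal family used there is a short way to obtain the sigmoid case of \cite[Lemma D.4]{zhong}. The use of Jensen's inequality for $1/H$, and of the bounds $|\phi'|,|\phi''|\le\phi$, comes from \cite{fcl}. The law of $\bz$ is skew-symmetric in the sense of Azzalini \cite{azz}, and our cancellation is a perturbed form of the classical information identity for likelihoods. Contraction by Gaussian comparison appears in Bartlett and Mendelson \cite{bm}; see also \cite{maurer}. Foster, Sekhari and Sridharan \cite{fss} used vector contraction in place of coverings for gradients and Hessians of nonconvex losses with bounded inputs. Maurer and Pontil \cite{mp} combined symmetrization with a sub-exponential bounded difference inequality to handle unbounded data.

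\subsection{Paper Organization and Notations}

Section~\ref{sec:results} states the main theorem and a consequence for gradient descent, and Section~\ref{sec:conclusions} concludes. The proof of the main theorem occupies Appendices~\ref{app:hessian}, \ref{app:main} and~\ref{app:lemmas}.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\Fr$ for the Frobenius norm, and $\|X\|_{L^p}=(\E|X|^p)^{1/p}$. Weight matrices are identified with vectors in $\R^{dK}$. Thus $\Ball(\Ws,r)$ is the closed Frobenius ball, and $\nabla^2f_n(\bW)[\bA,\bA]$ is the second derivative in the direction $\bA=[\ba_1,\ldots,\ba_K]$. The letter $C$ denotes an absolute constant that may change between occurrences. In particular, it does not depend on $K$.

\section{Local Geometry and Gradient Descent}\label{sec:results}

\subsection{Uniform local strong convexity}

For the FCN, let $\sigma_1\ge\cdots\ge\sigma_K>0$ be the singular values of $\Ws$, and put $\kappa=\sigma_1/\sigma_K$ and $\lambda=\prod_{k}(\sigma_k/\sigma_K)$. For the CNN, let $\bw^\star\ne\bm 0$. In the excluded cases the sample size required in \cite{fcl} is infinite.

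\begin{definition}[Curvature parameters]
For $g\sim\mathcal N(0,1)$, let $\alpha_j(\sigma)=\E[\phi'(\sigma g)g^j]$ and $\beta_j(\sigma)=\E[\phi'(\sigma g)^2g^j]$. Define
\[
\rho_{\mathrm{FCN}}(\sigma)=\min\{\beta_0-\alpha_0^2,\ \beta_2-\alpha_2^2\},\qquad
\rho_{\mathrm{CNN}}(\sigma)=\min\{\beta_0,\ \sigma^2\beta_2\}.
\]
Set $\theta=\rho_{\mathrm{FCN}}(\sigma_K)/(\kappa^2\lambda)$ for the FCN, and $\theta=\rho_{\mathrm{CNN}}(\|\bw^\star\|)$ for the CNN.
\end{definition}

The two functions $\rho$ are those of \cite[Definitions 1 and 2]{fcl}. The term $\alpha_1^2$ subtracted there is zero because $\phi'$ is even. In both cases $0<\theta\le1$.

\begin{theorem}[Local Strong Convexity]\label{thm:main}
There are absolute constants $c_1,c_2>0$ with the following property. Suppose that the columns of $\Ws$ have norm at most $1$, and that
\[
n\ge c_1\,dK^5/\theta^2 .
\]
Then, with probability at least $1-e^{-10dK}$,
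\begin{itemize}
\item for the FCN,
\[
\frac{\theta}{4K^2}\,\bI\preceq\nabla^2f_n(\bW)\preceq3\,\bI
\qquad\text{for all }\bW\in\Ball\big(\Ws,c_2\theta/\sqrt K\big);
\]
\item for the CNN,
\[
\frac{\theta}{4K}\,\bI\preceq\nabla^2f_n(\bw)\preceq3K\,\bI
\qquad\text{for all }\bw\in\Ball\big(\bw^\star,c_2\theta/K\big).
\]
\end{itemize}
\end{theorem}

This contains \cite[Theorem 1]{fcl}. That theorem has the same Hessian bounds and FCN radius up to constants. It asks for order $dK^5\log^2d/\theta^2$ samples, allows failure probability $d^{-10}$ (so it is vacuous for $d=1$), and has a CNN radius of order $\theta/K^2$.

\subsection{Performance guarantee of gradient descent}

Theorem~\ref{thm:main} gives local recovery in the usual way; compare \cite[Theorem 2]{fcl}. Let $\mu$, $L$ and $r$ be the lower bound, the upper bound and the radius in Theorem~\ref{thm:main}. For the CNN, read $\bw$ for $\bW$ below.

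\begin{theorem}[Local Recovery]\label{thm:gd}
There is an absolute constant $c_3$ with the following property. Assume the hypotheses of Theorem~\ref{thm:main}, and that $\varepsilon_n:=c_3\mu^{-1}\sqrt{d\log n/n}\le r/3$. With probability at least $1-e^{-10dK}-n^{-10}$, the risk $f_n$ has a unique critical point $\widehat{\bW}$ in $\Ball(\Ws,r)$, and $\|\widehat{\bW}-\Ws\|_\Fr\le\varepsilon_n$. On the same event, for all $\bW_0\in\Ball(\Ws,r/3)$ and $0<\eta\le1/L$, the iterates $\bW_{t+1}=\bW_t-\eta\nabla f_n(\bW_t)$ satisfy
\[
\|\bW_t-\widehat{\bW}\|_\Fr\le(1-\eta\mu)^t\,\|\bW_0-\widehat{\bW}\|_\Fr .
\]
\end{theorem}

The condition $\varepsilon_n\le r/3$ is not stated in \cite[Theorem 2]{fcl}. We use it to place the critical point inside the ball, and it plays no role in Theorem~\ref{thm:main}. The proof is in Appendix~\ref{app:gd}.

\section{Conclusions}\label{sec:conclusions}

The local geometry of the cross-entropy risk follows from two properties of the sigmoid: the symmetry $\phi(-t)=1-\phi(t)$, and the domination of its first three derivatives by $\phi$ itself. The first controls the mean of the Hessian and the second controls its fluctuations. For fixed $K$ and $\theta$, the resulting sample size is linear in $d$. We have not tried to optimize its dependence on $K$ or $\theta$.

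\appendices

\section{Gradient and Hessian of the Loss}\label{app:hessian}

Put $\bz=(2y-1)\bx$ and $\bz_i=(2y_i-1)\bx_i$. Since $1-H(\bW,\bx)=H(\bW,-\bx)$,
\[
f_n(\bW)=-\frac1n\sum_{i=1}^n\log H(\bW,\bz_i).
\]
For the same reason, and because $\bx$ is symmetric, every $h$ with $h(\bz)$ integrable satisfies
\begin{equation}\label{eq:law}
\E h(\bz)=\E\big[H(\Ws,\bx)h(\bx)+H(\Ws,-\bx)h(-\bx)\big]=2\,\E\big[H(\Ws,\bx)h(\bx)\big].
\end{equation}
If $h$ is even, then simply $h(\bz)=h(\bx)$.

Fix a direction $\bA$. The $j$th derivative of $H$ in this direction is
\[
H_j(\bW,\bz)=\frac1K\sum_{k=1}^K\phi^{(j)}(\bw_k^\top\bz)\,(\ba_k^\top\bz)^j .
\]
Both $H_1$ and $H_2$ are odd in $\bz$. The first derivative of $-\log H$ is $-H_1/H$, and the second is
\[
q(\bW,\bz)=\Big(\frac{H_1}{H}\Big)^2-\frac{H_2}{H},
\qquad\text{so that}\qquad
\nabla^2f_n(\bW)[\bA,\bA]=\frac1n\sum_{i=1}^nq(\bW,\bz_i).
\]
The identities $\phi'=\phi(1-\phi)$, $\phi''=\phi'(1-2\phi)$ and $\phi'''=\phi'(1-6\phi')$ give $|\phi^{(j)}|\le\phi\le1$ for $j\le3$. So for $j\le2$ we have $|H_j|\le\|\bA^\top\bz\|^jH$, and the derivative of $H_j$ in a direction $\bB$ has absolute value at most $\|\bA^\top\bz\|^j\|\bB^\top\bz\|H$. By the quotient rule, that of $H_j/H$ has absolute value at most $2\|\bA^\top\bz\|^j\|\bB^\top\bz\|$. Writing $F(\bz)=\|\bA^\top\bz\|^2$, we obtain for all $\bW,\bW'$
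\begin{equation}\label{eq:q}
|q(\bW,\bz)|\le2F(\bz),\qquad
|q(\bW,\bz)-q(\bW',\bz)|\le6F(\bz)\,\|(\bW-\bW')^\top\bz\| .
\end{equation}
If $\|\bA\|_\Fr=1$, then $F(\bz)=\sum_k(\ba_k^\top\bx)^2$ is a convex combination of $\chi_1^2$ variables. Hence, using Jensen's inequality,
\begin{equation}\label{eq:F}
\E F(\bz)=1,\qquad\E e^{F(\bz)/4}\le\sqrt2 .
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The curvature comes from the quadratic form
\[
J(\bA)=\E\Big(\sum_{k=1}^K\phi'(\bw_k^{\star\top}\bx)\,\ba_k^\top\bx\Big)^2=K^2\,\E H_1(\Ws,\bx)^2 .
\]
We proceed in three steps:
\begin{enumerate}
\item we bound $J$ from below (Lemma~\ref{lem:truth});
\item we bound the expected Hessian near $\Ws$ in terms of $J$ (Lemma~\ref{lem:mean});
\item we bound the deviation of the Hessian from its mean (Lemma~\ref{lem:dev}).
\end{enumerate}
The last two lemmas concern $f_n$ as a function on $\R^{d\times K}$. They hold for every $\Ws$ whose columns have norm at most $1$, and so they serve both networks. All three are proved in Appendix~\ref{app:lemmas}.

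\begin{lemma}[Curvature at the Ground Truth]\label{lem:truth}
We have $J(\bA)\ge\theta\|\bA\|_\Fr^2$ for all $\bA$ in the FCN case, and for all $\bA=\bI_K\otimes\bu$ in the CNN case.
\end{lemma}

\begin{lemma}[Expected Hessian]\label{lem:mean}
If $\|\bA\|_\Fr=1$ and $\delta:=\|\bW-\Ws\|_\Fr\le1$, then
\[
\frac{J(\bA)}{2K^2}-\frac{C\delta}{K^{3/2}}\le\E q(\bW,\bz)\le2 .
\]
\end{lemma}

\begin{lemma}[Uniform Deviation]\label{lem:dev}
If $n\ge13dK$, then with probability at least $1-e^{-10dK}$,
\[
\sup_{\bW\in\Ball(\Ws,1)}\big\|\nabla^2f_n(\bW)-\E\nabla^2f_n(\bW)\big\|\le C\sqrt{dK/n}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:dev}, and let $\delta=\|\bW-\Ws\|_\Fr\le c_2\theta/\sqrt K$. For small $c_2$ and large $c_1$, each of the errors $C\delta/K^{3/2}$ and $C\sqrt{dK/n}$ is at most $\theta/(8K^2)$. Therefore
\begin{equation}\label{eq:master}
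\frac{\theta}{4K^2}\|\bA\|_\Fr^2\le\nabla^2f_n(\bW)[\bA,\bA]\le3\|\bA\|_\Fr^2
\end{equation}
for every $\bA$ covered by Lemma~\ref{lem:truth}. This is the claim for the FCN.

For the CNN, take $\bW=\bI_K\otimes\bw$ and $\bA=\bI_K\otimes\bu$. Then $\delta=\sqrt K\|\bw-\bw^\star\|$ and $\|\bA\|_\Fr^2=K\|\bu\|^2$, and the middle term of \eqref{eq:master} is $\bu^\top\nabla^2f_n(\bw)\bu$. The claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:gd}}\label{app:gd}

At the true weights the gradient of the loss has mean zero, since $\E[(H_1/H)(\Ws,\bz)]=2\E H_1(\Ws,\bx)=0$ by \eqref{eq:law} and parity. Its norm is at most $\|\bz\|$ for both networks, because $|H_1/H|\le\|\bA\|\|\bz\|$ and $\|\bI_K\otimes\bu\|=\|\bu\|$. Thus $Z=n\|\nabla f_n(\Ws)\|_\Fr/\sqrt d$ has $\E Z\le\sqrt n$. Apply fact (d) of Appendix~\ref{app:lemmas} with $G(\bz)=\|\bz\|/\sqrt d$ and $\tau=10\log n$. With probability at least $1-n^{-10}$, we get $\|\nabla f_n(\Ws)\|_\Fr\le C\sqrt{d\log n/n}$.

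Assume also the event of Theorem~\ref{thm:main}. Let $\widehat{\bW}$ minimize $f_n$ on $\Ball(\Ws,r)$, and put $\delta=\|\widehat{\bW}-\Ws\|_\Fr$. Strong convexity gives
\[
0\ge f_n(\widehat{\bW})-f_n(\Ws)\ge-\delta\,\|\nabla f_n(\Ws)\|_\Fr+\mu\delta^2/2 ,
\]
so $\delta\le\varepsilon_n\le r/3$. The minimizer is therefore interior, and it is the unique critical point in the ball. Finally, $\bW_0\in\Ball(\widehat{\bW},2r/3)\subset\Ball(\Ws,r)$. On the smaller ball, the map $\bW\mapsto\bW-\eta\nabla f_n(\bW)$ fixes the center and has a Jacobian of norm at most $1-\eta\mu$. Hence it maps that ball into itself and contracts at the stated rate. \qed

\section{Proof of Auxiliary Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:truth}}

\emph{The FCN case.} We first make the weights orthogonal. Write $\sigma=\sigma_K$, let $\Ws=\bU\bm\Sigma\bV^\top$ be a thin singular value decomposition, and put
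\[
\bM=\sigma\,\bU\bm\Sigma^{-1}\bU^\top+(\bI-\bU\bU^\top).
\]
This symmetric matrix has eigenvalues in $[1/\kappa,1]$ and determinant $1/\lambda$. The Gaussian density at $\bM\bx$ is at least that at $\bx$, so a change of variables gives $\E h(\bx)\ge\lambda^{-1}\E h(\bM\bx)$ for every $h\ge0$. Since $\bM\Ws=\sigma\bU\bV^\top$, we may choose orthonormal coordinates in which $\bM\bw_k^\star=\sigma\be_k$ for all $k$. With $\bB=\bM\bA$,
\begin{equation}\label{eq:orth}
J(\bA)\ge\frac1\lambda\,\E\Big(\sum_{j\le d,\ k\le K}B_{jk}\,\phi'(\sigma x_k)\,x_j\Big)^2 .
\end{equation}
Subtract from $\phi'(\sigma x_k)x_j$ its $L^2$ projection onto $x_j$. What remains is
\[
\psi_{jk}=\big(\phi'(\sigma x_k)-\alpha_0\big)x_j\quad(j\ne k),\qquad
\psi_{kk}=\big(\phi'(\sigma x_k)-\alpha_2\big)x_k ,
\]
with squared norms $\beta_0-\alpha_0^2$ and $\beta_2-\alpha_2^2$, respectively. The function $\psi_{jk}$ is odd in $x_j$ and even in every other coordinate. So it is orthogonal to all linear functions, and to $\psi_{j'k'}$ whenever $j'\ne j$. If $k\ne k'$, then one of the two, say $k$, differs from $j$, and integrating over $x_k$ shows that $\E[\psi_{jk}\psi_{jk'}]=0$.

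The sum in \eqref{eq:orth} equals $\sum B_{jk}\psi_{jk}$ plus a linear function. By Pythagoras' theorem,
\[
J(\bA)\ge\frac{\rho_{\mathrm{FCN}}(\sigma)}{\lambda}\|\bB\|_\Fr^2\ge\frac{\rho_{\mathrm{FCN}}(\sigma)}{\kappa^2\lambda}\|\bA\|_\Fr^2 .
\]

\emph{The CNN case.} The $K$ terms $\phi'(\bw^{\star\top}\bx^{(k)})\,\bu^\top\bx^{(k)}$ are independent, and they have mean zero by parity. Choose orthonormal coordinates in which $\bw^\star=\sigma\be_1$, where now $\sigma=\|\bw^\star\|\le1$. Then
\[
J(\bI_K\otimes\bu)=K\big(\beta_2u_1^2+\beta_0(\|\bu\|^2-u_1^2)\big)\ge\rho_{\mathrm{CNN}}(\sigma)\,K\|\bu\|^2 ,
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:mean}}

The upper bound follows from \eqref{eq:q} and \eqref{eq:F}. For the lower bound, $H\le1$ gives $q\ge H_1^2-H_2/H$. From now on $H,H_1,H_2$ are evaluated at $(\bW,\bx)$, and a star denotes evaluation at $(\Ws,\bx)$. Since $H_1^2$ is even and $H_2$ is odd, \eqref{eq:law} yields
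\begin{equation}\label{eq:parity}
\E q(\bW,\bz)\ge\E H_1^2-2\,\E\frac{H_2H^\star}{H}=\E H_1^2-2\,\E\frac{H_2\,(H^\star-H)}{H}.
\end{equation}
Let $\delta_k=\|\bw_k-\bw_k^\star\|$, so that $\sum_k\delta_k^2=\delta^2$. Both $\phi$ and $\phi'$ are $1$-Lipschitz. The triangle inequality, Gaussian moments and Cauchy--Schwarz give
\begin{align*}
\|H_1-H_1^\star\|_{L^2}&\le\frac CK\sum_k\delta_k\|\ba_k\|\le\frac{C\delta}{K},&
\|H_2\|_{L^3}&\le\frac CK\sum_k\|\ba_k\|^2=\frac CK,\\
\|H-H^\star\|_{L^3}&\le\frac CK\sum_k\delta_k\le\frac{C\delta}{\sqrt K},&
\|1/H\|_{L^3}&\le\frac1K\sum_k\big\|1+e^{-\bw_k^\top\bx}\big\|_{L^3}\le C .
\end{align*}
The last estimate uses the convexity of $t\mapsto1/t$ and $\|\bw_k\|\le2$. By the first estimate,
\[
\E H_1^2\ge\frac12\E(H_1^\star)^2-\E(H_1-H_1^\star)^2\ge\frac{J(\bA)}{2K^2}-\frac{C\delta^2}{K^2}.
\]
By the other three and H\"older's inequality, the last term of \eqref{eq:parity} has absolute value at most $C\delta/K^{3/2}$. As $\delta^2/K^2\le\delta/K^{3/2}$, the lemma follows. \qed

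\subsection{Proof of Lemma~\ref{lem:dev}}

We use four standard facts. In (a) and (b) the index set is compact and everything is continuous in the index $t$.
\begin{enumerate}
\item[(a)] \emph{Symmetrization} \cite[Sections 4.2 and 6.1]{lt}. If the functions $h_t$ have an integrable envelope, and $g_1,\ldots,g_n$ are i.i.d.\ standard Gaussians independent of the data, then
\[
\E\sup_t\sum_i\big(h_t(\bz_i)-\E h_t(\bz)\big)\le\sqrt{2\pi}\;\E\sup_t\sum_ig_ih_t(\bz_i).
\]
\item[(b)] \emph{Sudakov--Fernique} \cite[Theorem 7.2.11]{hdp}. If centered Gaussian processes satisfy $\E(X_t-X_{t'})^2\le\E(Y_t-Y_{t'})^2$ for all $t,t'$, then $\E\sup_tX_t\le\E\sup_tY_t$.
\item[(c)] \emph{Spectral norm} \cite[Lemmas 5.2 and 5.4]{ver}. There is a set $\mathcal A$ of at most $9^D$ unit vectors in $\R^D$ such that $\|\bM\|\le2\max_{\ba\in\mathcal A}|\ba^\top\bM\ba|$ for all symmetric $\bM\in\R^{D\times D}$.
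\item[(d)] \emph{Bounded differences} (cf.\ \cite{mp}). Let $G\ge0$ satisfy $\E e^{G(\bz)/8}\le2$. Suppose that $Z=Z(\bz_1,\ldots,\bz_n)$ changes by at most $G(\bz_i)+G(\bz_i')$ when any one $\bz_i$ is replaced by $\bz_i'$. Then $\mathbb P(Z>\E Z+C\sqrt{n\tau})\le e^{-\tau}$ for $0<\tau\le n$.
\end{enumerate}
This form of (d) follows from Azuma's argument. The increments of the Doob martingale of $Z$ satisfy $|D_i|\le G(\bz_i)+\E G(\bz)$. From $e^t\le1+t+t^2e^{|t|}$ we get $\E[e^{sD_i}\,|\,\bz_1,\ldots,\bz_{i-1}]\le1+Cs^2$ for $0<s\le1/16$. Hence $\E e^{s(Z-\E Z)}\le e^{Cns^2}$, and Markov's inequality with $s=\sqrt{\tau/n}/16$ gives (d).

Now fix $\bA$ with $\|\bA\|_\Fr=1$ and a sign, and let
\[
Z=\sup_{\bW\in\Ball(\Ws,1)}\ \pm\sum_{i=1}^n\big(q(\bW,\bz_i)-\E q(\bW,\bz)\big).
\]
Let $\bm\xi_1,\ldots,\bm\xi_n\sim\mathcal N(\bm 0,\bI_K)$ be independent of each other and of the data. Given the data, the Lipschitz bound in \eqref{eq:q} shows that (b) applies to
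\[
X_{\bW}=\pm\sum_ig_i\,q(\bW,\bz_i),\qquad
Y_{\bW}=6\sum_iF(\bz_i)\,\bz_i^\top(\bW-\Ws)\,\bm\xi_i .
\]
The second process is linear in $\bW-\Ws$, so its supremum is a Frobenius norm. By (a) and (b),
\[
\E Z\le C\,\E\Big\|\sum_iF(\bz_i)\,\bz_i\bm\xi_i^\top\Big\|_\Fr
\le C\sqrt{nK\,\E\big[F(\bx)^2\|\bx\|^2\big]}\le C\sqrt{ndK},
\]
where the last step uses Cauchy--Schwarz and \eqref{eq:F}. By \eqref{eq:q} and \eqref{eq:F}, fact (d) applies with $G=2F$ and $\tau=13dK$. Thus $Z\le C\sqrt{ndK}$ except with probability $e^{-13dK}$.

Finally, take a union bound over both signs and all $\bA$ in the set $\mathcal A$ of (c), with $D=dK$. There are at most $2\cdot9^{dK}\le e^{3dK}$ choices. Dividing by $n$ and applying (c) proves the lemma. \qed

\end{document}
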